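# Boundedly Many Causes Approximately Explain Any Finite-Valued Outcome of a Gaussian Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the success or failure of a policy have a small causal explanation at all? Targeted Causal Reduction looks for a few Gaussian high-level causes that respond to interventions as the full system does. Such causes were known to exist only in specially structured models. We prove that approximate ones exist for arbitrary dynamics, under three assumptions: the perturbed variables carry observable additive Gaussian noise, the shift interventions have a Gaussian prior of bounded strength, and the target takes finitely many values. If the high-level mechanism may be nonlinear, the Kullback–Leibler consistency loss can be made at most $\varepsilon$ with a number of causes that does not depend on the size of the system. For a Gaussian policy, this number is independent of the horizon and of the state and action dimensions. Our bound on it is triply exponential in a power of $1/\varepsilon$. At fixed accuracy, intervention strength and number of target values, a randomized reduction can be learned from polynomially many episodes. Linear reductions, in contrast, can need a number of causes proportional to the horizon.

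## 1 Introduction

A causal explanation of a large system replaces its many variables by a few, while keeping track of what interventions do. Kekić et al. [1] apply this idea to reinforcement learning (RL). They add random shifts to the actions of a trained policy and fit a high-level model in which a Gaussian cause determines performance. Their method, nonlinear Targeted Causal Reduction (TCR), extends the linear method of [2].

The approach presupposes that a small consistent model is there to be found. The existence result of [1] covers targets that are linear in Gaussian exogenous noise, and its authors name wider model classes as an open direction. They also suggest that the linear and Gaussian form of the high-level model may have to be given up. This leaves a basic question: *which systems have a small causal explanation?*

A long episode could depend on its perturbations through a great many interactions, and there is no evident reason why a few independent Gaussian causes should summarize them. We show that, under Gaussian noise and Gaussian perturbations, they do so for every finite-valued outcome, to any fixed accuracy. The Gaussian form of the causes can therefore be kept, provided that several causes and a nonlinear mechanism are allowed.

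Our contributions, all for the models of Definition 3.1, are: (i) an existence theorem in which the number of causes depends only on the accuracy, the intervention strength and the number of target values; (ii) a procedure that learns a randomized reduction in polynomial time when these three quantities are fixed; (iii) a bound on the information one cause can carry, which shows that the restriction on the target cannot simply be dropped; and (iv) a binary target for which one nonlinear cause is asymptotically enough, while linear reductions need almost one cause per variable.

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_p$ for the $L^p$ norm of a random quantity, and $\mathsf I$ for mutual information. The variance of a vector is the sum of the variances of its coordinates. We put $[M]=\{1,\dots,M\}$, and $\mathbf 1_y$ is the $y$-th basis vector of $\mathbb R^M$. The letter $C$ denotes an absolute constant.

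### 2.1 Shift interventions

A low-level structural causal model generates variables $X$ from exogenous noise. A shift intervention $i$ adds constants to some of its structural equations. As in [1], the variables are split into candidate causes $X_{\pi(1)}$ and variables $X_{\pi(0)}$ that determine a given target $Y$. Interventions are drawn from a prior, and $I$ denotes the random intervention.

### 2.2 Targeted Causal Reduction

**Definition 2.1 (Reduction).** A reduction with $k$ causes consists of a map $\tau$ from $X_{\pi(1)}$ to $\mathbb R^k$, a map $\omega$ from interventions to $\mathbb R^k$, and a Markov kernel $\psi(\cdot\mid z)$. Under the high-level intervention $j$, its high-level model is
$$Z:=W+j,\qquad W\sim\mathcal N(0,\mathrm{Id}_k),\qquad Y\sim\psi(\cdot\mid Z).$$
The reduction is *seeded* if $\tau$ may also read independent random variables, and *deterministic* otherwise.

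The high-level causes are thus independent, interventions only shift them, and the mechanism $\psi$ is never intervened on. Unlike [1], we allow $\psi$ to be nonlinear. The $k$ causes may read the same low-level variables.

We measure consistency with the full Kullback–Leibler loss of [2], with no Gaussian approximation. It is the divergence between the law of $(Z,Y)=(\tau(X_{\pi(1)}),Y)$ given $I$ and the high-level law under $\omega(I)$, averaged over $I$. By the chain rule it equals
$$\mathcal L=\underbrace{\mathbb E\,\mathrm{KL}\big(P_{Z\mid I}\,\|\,\mathcal N(\omega(I),\mathrm{Id}_k)\big)}_{\mathcal L_{\rm cause}}+\underbrace{\mathbb E\,\mathrm{KL}\big(P_{Y\mid Z,I}\,\|\,\psi(\cdot\mid Z)\big)}_{\mathcal L_{\rm mech}}.$$

The two terms pull in opposite directions. Pure noise has no cause loss but explains nothing. A cause that encodes $Y$ has no mechanism loss, but in general it is not a shifted Gaussian.

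## 3 From RL Policies to Gaussian Shift Models

**Definition 3.1 (Gaussian shift model).** Let $d\ge1$, $M\ge2$ and $\kappa\ge1$. A $(d,M,\kappa)$ Gaussian shift model satisfies the following.

1. Under the intervention $i\in\mathbb R^d$, $X$ is a fixed measurable function of $(V,N)$. Here $V=U+i$ with $U\sim\mathcal N(0,\mathrm{Id}_d)$, and $N$ is arbitrary noise independent of $U$.
2. The *innovation* $V$ is a fixed measurable function of $X_{\pi(1)}$.
3. The target $Y$ takes values in $[M]$.
4. The prior is $I\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq\kappa\,\mathrm{Id}_d$, independent of $(U,N)$.

Consider a policy with state-independent Gaussian action noise, perturbed as in [1]:
$$A_t=\mu_t(S_0,A_0,\dots,S_t)+L_t(U_t+i_t),$$
where each $L_t$ is a fixed invertible matrix. The innovation $V_t=L_t^{-1}(A_t-\mu_t)$ can be read off the episode. Let $N$ collect the initial state and all randomness of the environment. Then conditions 1 and 2 hold for every environment, with $d$ equal to the horizon times the action dimension. The parameter $\kappa$ bounds the ratio of perturbation variance to policy variance.

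Anything done to $A_t$ after it is recorded counts as part of the environment. This includes clipping it, or using it as the logits of a discrete action. The target can be success or failure, a failure mode, or a binned return.

After whitening, conditions 1 and 2 also hold for the additive noise models of [1] whenever $U_{\pi(1)}$ is a nondegenerate Gaussian. Their structural functions can be arbitrary.

## 4 Dimension-Free Causal Reductions

### 4.1 Existence

**Theorem 4.1 (Existence).** Let $0<\varepsilon<1$. Every $(d,M,\kappa)$ Gaussian shift model has a deterministic reduction with $\mathcal L\le\varepsilon$ and
$$k\le\exp\exp\exp\big(C\kappa^4(M/\varepsilon)^{12}\big).\tag{4.1}$$
It also has a seeded reduction with the same guarantees in which $\tau$ is a polynomial in $V$ and Gaussian seeds, and $\omega$ is a polynomial in $i$. Both have degree at most $\lceil\kappa^2(100M/\varepsilon)^6\rceil$.

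See App. B.5 and B.6 for the proof. The choice $Z=V$ is always exact, with $k=d$. The content of the theorem is that (4.1) does not involve $d$.

For a return in $[0,1]$, apply the theorem to $M$ equal bins. By Pinsker's inequality, the high-level model then predicts the interventional law of the return with mean Wasserstein-1 error at most $1/M+\sqrt{\varepsilon/2}$.

### 4.2 Constructing the causes

The construction has three steps. The lemmas below are proved in App. B.1–B.4.

**Blurring the innovations.** Let $\bar V=(\mathrm{Id}+\Sigma)^{-1/2}V$, which is standard Gaussian when $I$ is drawn from the prior. Fix $\delta\in(0,1)$ and $m\ge1$. With independent standard Gaussian seeds $\xi_0,\dots,\xi_m\in\mathbb R^d$, put
$$V'=\sqrt{1-\delta}\,\bar V+\sqrt\delta\,\xi_0,\qquad B_s=\frac{V'}{\sqrt m}+\xi_s-\frac1m\sum_{t=1}^m\xi_t\quad(s\in[m]).$$
The blocks $B_s$ are independent standard Gaussians, and $V'=m^{-1/2}\sum_sB_s$.

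Let $H_0=\mathbb R^M$ and, for $s\in[m]$, let $H_s=\mathbb R^{d+1}$ and $\hat B_s=(1,B_s)$. Write $H_T=\bigotimes_{s\in T}H_s$. For $e\in H_T$, let $e[B]$ be the contraction of $e$ with all $\hat B_s$, $s\in T\setminus\{0\}$. Then $\|e[B]\|_2=|e|$. Define
$$f=\mathbb E\big[\mathbf 1_Y\otimes\hat B_1\otimes\dots\otimes\hat B_m\big].\tag{4.2}$$
The polynomial $f[B]$ is the orthogonal projection of $\mathbf 1_Y$ onto the functions that are affine in each block. In particular $|f|\le1$.

**Lemma 4.2 (Screening).**
$$\big\|\mathbb E[\mathbf 1_Y\mid B,I]-f[B]\big\|_2\le\sqrt{\kappa\delta}+\frac1{\delta\sqrt m}.$$

So one polynomial of bounded degree nearly screens off the intervention from the target. Because the lemma conditions on all of $B$, the screening survives whichever functions of $B$ we later keep as causes.

**Factoring the polynomial.** For $S\subseteq T$ and $e\in H_T$, let $\|e\|_S$ be the operator norm of $e$ viewed as a matrix from $H_{T\setminus S}$ to $H_S$. If $S$ is empty or equals $T$, this is $|e|$. Call $e$ *$\eta$-flat* if $\|e\|_S\le\eta$ for all $\emptyset\ne S\subsetneq T$.

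Given families of vectors $\mathcal E_R\subset H_R$, a *product over $T$* is a tensor $\bigotimes_{R\in\mathcal P}e_R$, where $\mathcal P$ is a partition of $T$ and $e_R\in\mathcal E_R$. The next lemma is a quantitative variant of the decomposition of De and Servedio [9].

**Lemma 4.3 (Regularity).** Let $\Omega$ index $n\ge8$ Euclidean spaces, and let $f\in H_\Omega$ with $|f|\le1$. There are a number $K$ with $n^n\le K\le\exp\exp\exp(Cn^2)$ and orthonormal families $\mathcal E_T\subset H_T$, for $\emptyset\ne T\subseteq\Omega$, such that:

1. each family has at most $K$ members, and all of them are $K^{-8n}$-flat;
2. some linear combination $f'$ of products over $\Omega$ satisfies $|f-f'|\le1/n$ and has coefficients of $\ell^1$ norm at most $K^n$.

**Flat factors are Gaussian causes.** Flatness makes the Hessian small. A small Hessian makes the law given $I$ nearly Gaussian, with a covariance that does not depend on $I$. For a polynomial $q$ and a standard Gaussian vector $B$, write
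$$c_1(q)=\big\|\,|\nabla q(B)|\,\big\|_4,\qquad c_2(q)=\big\|\,\|\nabla^2q(B)\|_{\rm op}\big\|_4 .$$

**Lemma 4.4 (Derivatives).** Let $T\subseteq[m]$, let $e\in H_T$ be $\eta$-flat with $|e|\le1$, and let $q(B)=e[B]$. Then $c_1(q)\le2^mm\,3^{m/4}$ and $c_2(q)\le2^mm^2\,3^{m/4}\sqrt\eta$.

**Lemma 4.5 (Interventional normality).** Let $B$ be a standard Gaussian vector that is jointly Gaussian with $I$. Let $Q_1,\dots,Q_k$ be polynomials with $c_1(Q_a)\le c_1$ and $c_2(Q_a)\le c_2$. Let $\zeta\sim\mathcal N(0,\mathrm{Id}_k)$ be independent of $(B,I)$, let $\sigma>0$, and put $\Lambda=\mathbb E\,\mathrm{Cov}(Q(B)\mid I)+\sigma^2\mathrm{Id}$. Then
$$\mathbb E\,\mathrm{KL}\Big(P_{Q(B)+\sigma\zeta\mid I}\,\Big\|\,\mathcal N\big(\mathbb E[Q(B)\mid I],\Lambda\big)\Big)\le\frac{2k^2c_1^2c_2^2}{\sigma^4}.$$

The causes in Theorem 4.1 are the flat factors of $f$, with a little noise added, whitened by $\Lambda$.

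### 4.3 Learning the reduction

The construction sees the environment only through the mean (4.2), which can be estimated.

**Corollary 4.6 (Learning).** In a $(d,M,\kappa)$ Gaussian shift model, suppose that $\Sigma$ is known and that independent episodes $(V,Y)$ are observed, each under a fresh intervention from the prior. With probability at least $1-\beta$, one can compute a seeded reduction that satisfies $\mathcal L\le\varepsilon$ and (4.1), using $(2d)^{\mathrm{poly}(\kappa M/\varepsilon)}/\beta$ episodes and operations. Operations are counted in real arithmetic with exact singular value decompositions.

See App. B.5. No intervention has to be repeated.

### 4.4 How much a cause can explain

An arbitrary measurable map can hide many numbers in one, so a bound on $k$ might seem to mean little. Interventional consistency prevents this.

**Proposition 4.7 (Capacity).** Under conditions 1 and 4 of Definition 3.1, for any target, every seeded or deterministic reduction with $k$ causes satisfies
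$$\mathcal L\ge\mathsf I(Y;I)-\frac k2\log(1+\kappa).$$

See App. B.7 for the proof.

## 5 Case Studies

In both examples $X_{\pi(1)}=V$ and $\Sigma=\mathrm{Id}_d$. This is a zero-mean policy with one scalar action at each of $d$ steps.

### 5.1 An energy budget

Let $Y$ indicate the event $|V|^2>2d$, so that an episode fails when its control effort exceeds a budget.

**Proposition 5.1 (Separation).** For this target:

1. If $\tau$ is affine, or if $\omega$ is affine, then $\mathcal L\ge(1-k/d)/120$, whatever the rest of the reduction is.
2. There are seeded reductions with one quadratic cause for which $\mathcal L\to0$ as $d\to\infty$.

See App. B.8 for the proof. Both maps in Theorem 4.1 must therefore be allowed to be nonlinear. The step from the linear maps of [2] to the nonlinear maps of [1] is what makes a horizon-free bound possible.

### 5.2 Targets of high resolution

Let $Y$ record the signs of $j$ coordinates of $V$, so that $M=2^j$. Then $\mathsf I(Y;I)$ is a positive constant times $j$. By Proposition 4.7, the number of causes must grow at least like $\log M$.

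If instead $Y$ is a real number that encodes $V$ injectively, then $\mathsf I(Y;I)=\frac d2\log2$. A loss of at most $\varepsilon$ then requires $k\ge d-2\varepsilon/\log2$. So Theorem 4.1 cannot hold for all real-valued targets.

## 6 Related Work

Exact and approximate consistency between causal models were formalized in [3, 4]. Causal feature learning [5] builds macro-variables by grouping states with equal effects. The closest results are the existence theorems for TCR, which treat linear Gaussian models [2] and targets linear in the noise [1]. They give exact reductions with one cause and a linear mechanism. Theorem 4.1 gives up those three features and in return makes no assumption on the dynamics. Recent work on learning and identifying abstractions [6, 7, 8] starts from a linear, factor or bottleneck structure in the low-level model. We know of no earlier dimension-free existence theorem for TCR that avoids structural assumptions.

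The proof draws on Gaussian analysis. Decompositions of polynomials into boundedly many well-behaved factors are due to Kane [10] and to De and Servedio [9]; Jones [11] gives a recent treatment. Flatness is essentially the eigenregularity of [9], where a joint central limit theorem is also proved. We prove Lemma 4.3 directly to obtain explicit bounds, using the gap argument familiar from spectral regularity lemmas [12].

De, Mossel and Neeman [13] and Ghazi, Kamath and Raghavendra [14] use smoothing and multilinear approximation to reproduce the joint law of two finite-valued functions of correlated Gaussians in bounded dimension. A causal reduction requires more. Its causes must be computed from the original episode, be Gaussian given the entire intervention, and screen that intervention off from the original target.

Lemma 4.5 combines the second-order Poincaré method of Chatterjee [15] with the Stein kernel approach to entropy [16, 17], applied conditionally. Lemma 4.2 was suggested by pinning arguments [18].

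## 7 Discussion

For Gaussian policies under Gaussian perturbations of bounded strength, a long horizon and complicated dynamics do not force an approximate explanation of a finite-valued outcome to keep growing. Its size can be bounded in terms of the accuracy, the perturbation strength and the resolution of the target.

The result has limits. The bound (4.1) improves on $k=d$ only for enormous $d$, so it is a structural statement and does not predict how many causes a given task needs. We have not determined the true dependence on $\varepsilon$ or $\kappa$. Consistency holds on average over the prior, and need not hold at a particular intervention such as $i=0$.

We do not claim that the causes are unique, that they use disjoint sets of variables, or that they lie in the interpretable function class of [1]. The deterministic map takes its seed from the digits of one innovation, so the seeded polynomial map is the natural one to implement. Non-Gaussian action noise remains open.

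# Appendix

## A Additional Background

We use the following standard facts [19, 20]. Let $\mathsf h_\alpha$ be the orthonormal Hermite polynomials, and let $\deg\alpha=\sum_l\alpha_l$.

**(F1) Conditioning.** Let $(G_l,G_l')$ be independent pairs of jointly Gaussian standard variables with correlations $\sqrt{r_l}$. Then $\mathbb E[\mathsf h_\alpha(G)\mid G']=\prod_lr_l^{\alpha_l/2}\,\mathsf h_\alpha(G')$.

**(F2) Addition.**
$$\mathsf h_\alpha\Big(m^{-1/2}\sum_sB_s\Big)=\sum_{\alpha^1+\dots+\alpha^m=\alpha}\sqrt{p(\alpha^1,\dots,\alpha^m)}\,\prod_s\mathsf h_{\alpha^s}(B_s).$$
Here $p$ is the law of the counts when $\alpha_l$ balls of each colour $l$ are thrown independently and uniformly into $m$ bins.

**(F3) Covariance.** Let $\xi,\xi'$ be independent standard Gaussian vectors and $\xi^u=u\xi+\sqrt{1-u^2}\,\xi'$. For smooth $a,b$ whose gradients grow at most polynomially,
$$\mathrm{Cov}(a(\xi),b(\xi))=\int_0^1\mathbb E\langle\nabla a(\xi^u),\nabla b(\xi)\rangle\,du.$$
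This implies the Poincaré inequality $\mathrm{Var}\,a(\xi)\le\mathbb E|\nabla a(\xi)|^2$.

**(F4) Logarithmic Sobolev inequality.** If $R$ has a smooth positive density $p$, then
$$\mathrm{KL}(p\,\|\,\mathcal N(0,\Lambda))\le\tfrac12\,\mathbb E\big|\Lambda^{-1/2}\big(R+\Lambda\nabla\log p(R)\big)\big|^2.$$

## B Proofs of Main Text Results

### B.1 Screening (Lemma 4.2)

Rotate coordinates so that $\Sigma=\mathrm{diag}(\kappa_l)$. By Definition 3.1, $\mathbb E[\mathbf 1_Y\mid V,I]=F(\bar V)$ for a function $F$ with $|F|\le1$. Expand $F=\sum_\alpha F_\alpha\mathsf h_\alpha$ and put $w_j=\sum_{\deg\alpha=j}|F_\alpha|^2$, so that $\sum_jw_j\le1$. Beyond $V'$, the vector $B$ contains only independent noise. We may therefore replace $B$ by $V'$ when conditioning.

The squared correlation of $\bar V_l$ and $V_l'$ is $r=1-\delta$. Given $I_l$, the precision of $\bar V_l$ is $1+\kappa_l$, and observing $V_l'$ adds $(1-\delta)/\delta$. Hence $(V'_l,I_l)$ explains a fraction
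$$r_l=1-\frac\delta{1+\kappa_l\delta}\le r_+:=1-\frac\delta{1+\kappa\delta}$$
of the variance of $\bar V_l$. Apply (F1) once with $V'$ and once with the standardized conditional means of the $\bar V_l$ given $(V_l',I_l)$. By Pythagoras,
$$\big\|\mathbb E[F\mid V',I]-\mathbb E[F\mid V']\big\|_2^2\le\sum_jw_j(r_+^j-r^j)\le\frac{r_+-r}{1-r_+}=\kappa\delta.$$
The second inequality uses $r_+^j-r^j\le jr_+^{j-1}(r_+-r)$ and $jx^{j-1}\le1/(1-x)$ for $0\le x<1$.

Next expand $\mathbb E[F\mid V']$ by (F1) and (F2). Different $\alpha$ involve disjoint sets of basis functions. A basis function fails to be affine in every block exactly when two balls share a bin, which has probability at most $j^2/(2m)$ in degree $j$. Thus
$$\big\|\mathbb E[F\mid V']-f[B]\big\|_2^2\le\sum_jw_j\,e^{-\delta j}\frac{j^2}{2m}\le\frac1{\delta^2m}.$$
The triangle inequality finishes the proof. ∎

### B.2 Regularity (Lemma 4.3)

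Operators on $H_S$ act on larger tensor products as the identity on the other factors. Say that $S$ *cuts* $R$ if $\emptyset\ne S\cap R\ne R$. We begin with two observations.

**(P1)** If $x\in H_R$ and $y\in H_{R'}$ with $R,R'$ disjoint, then $\|x\otimes y\|_S=\|x\|_{S\cap R}\|y\|_{S\cap R'}$. So a product $v$ of $\eta$-flat unit vectors has $\|v\|_S\le\eta$ whenever $S$ cuts one of its blocks. Also, a contraction that acts only inside $S$, or only outside $S$, does not increase $\|\cdot\|_S$.

**(P2)** Suppose that the families are orthonormal, have at most $K$ members, and are $\eta$-flat, with $K\ge n^n$ and $\eta\le K^{-8n}$. Then any linear combination $x$ of products over $T$ has coefficients of $\ell^1$ norm at most $K^n|x|$.

To prove (P2), note that there are at most $n^nK^n\le K^{n+1}$ products. Distinct products with the same partition are orthogonal. If the partitions differ, a block $S$ of one cuts a block of the other. The first product has rank one across $S$, so by (P1) their inner product is at most $\eta$ in absolute value. The Gram matrix is therefore at least $\frac12\mathrm{Id}$, and the $\ell^1$ norm is at most $\sqrt{2K^{n+1}}\,|x|\le K^n|x|$.

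**The induction.** Let $\Pi_T$ be the orthogonal projection onto the span of the products over $T$. Let $D_T$ be the projection onto the span of those with at least two factors. Set
$$J=2^{n+2}n^4,\qquad a_n=8n,\qquad a_{j-1}=(4a_j)^{J+1},\qquad K_0=n^n,\qquad g_0=f.$$
At stage $j=1,\dots,n$ we construct the families $\mathcal E_T$ with $\#T=j$, a tensor $g_j$, and a number $K_j\ge K_{j-1}$. With $\eta_j=K_j^{-a_j}$, they will satisfy:

- **(a)** $|g_j|\le1$ and $|g_j-f|\le j/(2n^2)$;
- **(b)** for $1\le\#T\le j$, the family $\mathcal E_T$ is orthonormal, has at most $K_j$ members, and is $\eta_j$-flat;
- **(c)** for $1\le\#S\le j$, $\|(1-\Pi_S)g_j\|_S\le\eta_j$.

These hold trivially for $j=0$. Assume them for $j-1$, and write $g,K,\eta$ for $g_{j-1},K_{j-1},\eta_{j-1}$.

**Step 1: choosing a gap.** For each $T$ of size $j$, the projection $D_T$ is already defined. Take the singular value decomposition of $(1-D_T)g$ across $T$, with left singular vectors in $H_T$. The squared singular values, summed over all these $T$, total at most $2^n$.

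Put $\theta_t=K^{-(4a_j)^t/2}$. For some $t\in\{0,\dots,J-1\}$, the singular values in $(\theta_{t+1},\theta_t]$ have squares summing to at most $2^n/J$. Fix this $t$ and set
$$K_j=\theta_t^{-2},\qquad\theta=\theta_{t+1}=\eta_j^2 .$$
Let $\mathcal E_T$ consist of the left singular vectors with value above $\theta_t$. There are at most $K_j$ of them. Let $G_T$ project onto the span of those with value in $(\theta,\theta_t]$. Its rank is at most $\theta^{-2}$. All these vectors are orthogonal to the range of $D_T$. Hence $1-\Pi_T-G_T$ is an orthogonal projection, and
$$\|(1-\Pi_T-G_T)g\|_T\le\theta,\qquad\sum_T|G_Tg|^2\le\frac1{4n^4}.\tag{B.1}$$

Put $b=K^{n+1}\eta/\theta$ and $\gamma=b/\theta^2$. Since $a_{j-1}\ge n+2+2(4a_j)^J$, we have $K^{n+2}\eta\le\theta^4$. Consequently
$$\eta\le b\le\gamma,\qquad2^{n+1}\gamma\le\theta,\qquad2\theta\le\eta_j.\tag{B.2}$$

**Step 2: left singular vectors with value above $\theta$ are $b$-flat.** Such a vector has the form $u=(1-D_T)x$, where $x\in H_T$ is the contraction of $g$ with a vector in $H_{\Omega\setminus T}$ of norm at most $1/\theta$. Let $\emptyset\ne S\subsetneq T$. By (c), $\|(1-\Pi_S)x\|_S\le\eta/\theta$.

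By (P2), $D_Tx$ is a combination of products with at least two factors, with coefficients of $\ell^1$ norm at most $K^n/\theta$. If $S$ is a union of blocks of such a product, then $1-\Pi_S$ annihilates it. Otherwise $S$ cuts a block, and (P1) applies. Hence
$$\|(1-\Pi_S)u\|_S\le(1+K^n)\eta/\theta\le b/2.$$
The same bound holds for $S'=T\setminus S$. The range of $\Pi_S\Pi_{S'}$ lies in the range of $D_T$, so $\Pi_S\Pi_{S'}u=0$. Therefore
$$u=(1-\Pi_S)u+\Pi_S(1-\Pi_{S'})u .$$
On $H_T$ the norms $\|\cdot\|_S$ and $\|\cdot\|_{S'}$ agree, so $\|u\|_S\le b$. With (B.2), this proves (b) for stage $j$.

**Step 3: removing the gap.** Let $g_j=\prod_{\#T=j}(1-G_T)\,g$, with the factors in any order. For an orthogonal projection $G$ and any $x$,
$$|g-(1-G)x|^2=|Gg|^2+|(1-G)(g-x)|^2 .$$
Iterating and using (B.1) gives $|g-g_j|\le1/(2n^2)$. Also $|g_j|\le|g|$, so (a) holds.

For (c), let $\#S\le j=\#T$ with $S\ne T$. We claim that for every orthogonal projection $P$ on $H_S$ and every $x\in H_\Omega$ with $|x|\le1$,
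$$\|P(1-G_T)x\|_S\le\|Px\|_S+\gamma.\tag{B.3}$$
If $S$ and $T$ are disjoint, this follows from (P1). Otherwise $S$ cuts $T$. Then $G_Tx$ is a sum of at most $\theta^{-2}$ terms $u\otimes w$, with $u$ a $b$-flat unit vector and $|w|\le1$. So $\|G_Tx\|_S\le\gamma$ by (P1), which proves (B.3).

If $\#S<j$, then (B.3) and (B.2) give $\|(1-\Pi_S)g_j\|_S\le\eta+2^n\gamma\le\eta_j$.

If $\#S=j$, write $1-\Pi_S=(1-\Pi_S-G_S)+G_S$ and follow the two components as the factors are applied. The factor $1-G_S$ leaves the first component unchanged and sets the second to zero. Every other factor increases the $\|\cdot\|_S$ norm of each by at most $\gamma$. By (B.1) and (B.2),
$$\|(1-\Pi_S)g_j\|_S\le\theta+2^{n+1}\gamma\le\eta_j.$$
This completes the induction.

**Conclusion.** Take $K=K_n$ and $f'=\Pi_\Omega g_n$. By (a) and (c), $|f-f'|\le1/(2n)+\eta_n\le1/n$. Property (P2) bounds the coefficients. Finally, $K_j\le K_{j-1}^{a_{j-1}}$ and $4a_{j-1}\le(4a_j)^{J+2}$. So $K_n\le K_0^{a_0^n}$ with $a_0\le(32n)^{(J+2)^n}$, which gives $\log\log K_n\le e^{Cn^2}$. ∎

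### B.3 Derivatives (Lemma 4.4)

Split each $\hat B_s$ into its constant and Gaussian parts. This writes $e[B]$ as a sum of at most $2^m$ multilinear forms in subsets of the blocks. Their coefficient tensors are subarrays of $e$, so they are $\eta$-flat and have norm at most one. Consider one such form, and call its tensor $e$ again.

The diagonal blocks of its Hessian vanish. For distinct blocks $s,t$ that occur in the form, the $(s,t)$ Hessian block $A$ is $e$ contracted with all its other Gaussian blocks. Apply Wick's formula to
$$\mathbb E\,\mathrm{tr}(AA^\top)^2=\mathbb E\sum A_{ab}A_{a'b}A_{a'b'}A_{ab'} .$$
Each remaining block pairs the four copies of $e$ in one of three ways, giving at most $3^m$ terms. In a given term, merge into $a$ the indices paired like $s$, into $b$ those paired like $t$, and into $c$ the rest. The term becomes
$$\sum e_{abc}\,e_{a'bc'}\,e_{a'b'c}\,e_{ab'c'}=\sum\Theta_{bc,b'c'}\,\Theta_{bc',b'c}\le|\Theta|^2,\qquad\Theta_{bc,b'c'}:=\sum_ae_{abc}\,e_{ab'c'} .$$
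Now $|\Theta|^2$ is the sum of the fourth powers of the singular values of $e$ across a split that separates $s$ from $t$. It is therefore at most $\eta^2|e|^2\le\eta^2$. Thus $\mathbb E\|A\|_{\rm op}^4\le3^m\eta^2$.

For a block of the gradient, the same computation applies to a one-column matrix $A$, using $|\Theta|^2\le1$. It gives $\mathbb E|A|^4\le3^m$. The triangle inequality over blocks and forms proves both bounds. ∎

### B.4 Interventional normality (Lemma 4.5)

Write $B=\mathbb E[B\mid I]+L\xi$, where $\xi$ is standard Gaussian and independent of $I$, and $L$ is symmetric with $L^2\preceq\mathrm{Id}$. With $\xi^u$ as in (F3), the vector $B^u=\mathbb E[B\mid I]+L\xi^u$ is again standard Gaussian. Put $R_0=Q(B)-\mathbb E[Q(B)\mid I]$ and
$$\Gamma_{ab}=\int_0^1\big\langle\nabla Q_a(B^u),\,L^2\nabla Q_b(B)\big\rangle\,du.$$
By (F3), applied given $I$,
$$\mathbb E[R_0\,\phi(R_0)\mid I]=\mathbb E[\Gamma\nabla\phi(R_0)\mid I]$$
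for smooth scalar $\phi$ with bounded gradient. Linear $\phi$ give $\mathbb E\Gamma=\Lambda-\sigma^2\mathrm{Id}$.

Let $\Xi=\Gamma-\mathbb E\Gamma$. Both $B$ and $B^u$ are images of one standard Gaussian vector under linear contractions. The gradient of the integrand with respect to that vector has norm at most
$$\|\nabla^2Q_a(B^u)\|_{\rm op}\,|\nabla Q_b(B)|+\|\nabla^2Q_b(B)\|_{\rm op}\,|\nabla Q_a(B^u)|.$$
The Poincaré and Cauchy–Schwarz inequalities give $\|\Xi_{ab}\|_2\le2c_1c_2$. Hence $\mathbb E|\Xi|^2\le4k^2c_1^2c_2^2$.

Let $R=R_0+\sigma\zeta$, and let $p_I$ be its density given $I$, which is smooth and positive. For smooth compactly supported $\phi$, the identity above and integration by parts in $\zeta$ give
$$\mathbb E[R\,\phi(R)\mid I]=\mathbb E[(\Lambda+\Xi)\nabla\phi(R)\mid I]=\mathbb E\big[\big(-\Lambda\nabla\log p_I(R)+\sigma^{-1}\Xi\zeta\big)\phi(R)\bigm|I\big].$$
Therefore $R+\Lambda\nabla\log p_I(R)=\sigma^{-1}\mathbb E[\Xi\zeta\mid R,I]$. By (F4), Jensen's inequality and $\Lambda\succeq\sigma^2\mathrm{Id}$, the mean divergence is at most
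$$\frac{\mathbb E|\Xi\zeta|^2}{2\sigma^4}=\frac{\mathbb E|\Xi|^2}{2\sigma^4}\le\frac{2k^2c_1^2c_2^2}{\sigma^4}.\qquad∎$$

### B.5 Seeded reductions (Theorem 4.1 and Corollary 4.6)

Set
$$\Delta=\frac\varepsilon{100M},\qquad\delta=\frac{\Delta^2}\kappa,\qquad m=\Big\lceil\frac{\kappa^2}{\Delta^6}\Big\rceil,\qquad n=m+1.$$
Let $\tilde f$ be any tensor with $|\tilde f|\le1$ and $|\tilde f-f|\le\Delta$. For the theorem, take $\tilde f=f$. Apply Lemma 4.3 to $\tilde f$ with $\Omega=\{0,\dots,m\}$. Since $1/n\le\Delta$, Lemma 4.2 gives
$$\big\|\mathbb E[\mathbf 1_Y\mid B,I]-f'[B]\big\|_2\le4\Delta.\tag{B.4}$$
Our $n$ is so large that $K\ge n^n$ exceeds each of $2^{9n}$, $2^nM$ and $1/\Delta$.

**The causes.** Let $Q=(Q_1,\dots,Q_k)$ list the polynomials $e[B]$ for all $T$ and all $e\in\mathcal E_T$. If $0\in T$, then $e[B]$ takes values in $\mathbb R^M$, and we list its $M$ coordinates. Their tensors are slices of $e$, so they too are $K^{-8n}$-flat and have norm at most one. We have $k\le2^nMK\le K^2$, which gives (4.1).

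Put $\sigma=K^{-(n+2)}$. With $\Lambda$ and $\zeta$ as in Lemma 4.5, define
$$Z=\Lambda^{-1/2}\big(Q(B)+\sigma\zeta\big),\qquad\omega(i)=\Lambda^{-1/2}\,\mathbb E[Q(B)\mid I=i].$$
These are polynomials of degree at most $m$. Lemma 4.4 and $m^6\le9^m$ give $c_1^2c_2^2\le2^{9m}K^{-8n}$. By Lemma 4.5,
$$\mathcal L_{\rm cause}\le2K^4\cdot2^{9m}K^{-8n}\cdot K^{4n+8}\le K^{13-4n}\le\Delta.$$

**The mechanism.** We have $f'[B]=h(Q(B))$ for a polynomial map $h:\mathbb R^k\to\mathbb R^M$. Each coordinate of $h$ has coefficients of $\ell^1$ norm at most $K^n$. Each monomial is a product of at most $n$ distinct $Q_a$ that use disjoint sets of blocks. These factors are independent and have second moments at most one.

Adding $\sigma\zeta$ therefore changes a monomial by at most $\sqrt{(1+\sigma^2)^n-1}\le\sigma\sqrt{2n}$ in $L^2$. Hence
$$\|h(\Lambda^{1/2}Z)-f'[B]\|_2\le\sqrt{2nM}\,K^n\sigma\le\Delta.$$

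Let $p=\mathbb E[\mathbf 1_Y\mid Z,I]$ and $\lambda=5\Delta$. Since $Z$ is a function of $B$ and the independent noise $\zeta$, the vector $p$ is the conditional mean of $\mathbb E[\mathbf 1_Y\mid B,I]$ given $(Z,I)$. By (B.4) and Jensen's inequality, $\|p-h(\Lambda^{1/2}Z)\|_2\le\lambda$.

Let $\bar h(z)$ be the Euclidean projection of $h(\Lambda^{1/2}z)$ onto the probability simplex, and define
$$\psi(y\mid z)=(1-\lambda)\,\bar h_y(z)+\lambda/M.$$
Projection does not increase the distance to $p$, and mixing moves $\bar h$ by at most $\lambda$. So $\|p-\psi(\cdot\mid Z)\|_2\le2\lambda$. Bounding the KL divergence by the $\chi^2$ divergence,
$$\mathcal L_{\rm mech}\le\frac M\lambda(2\lambda)^2=20M\Delta=\frac\varepsilon5.$$
Thus $\mathcal L\le\varepsilon/2$, which proves the seeded part of Theorem 4.1.

**Learning.** The random tensor in (4.2) has mean squared norm $(d+1)^m$. Average it over $\lceil(d+1)^m/(\beta\Delta^2)\rceil$ episodes and project onto the unit ball. By Chebyshev's inequality, the result is an admissible $\tilde f$ with probability at least $1-\beta$.

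The construction in App. B.2 uses $2^{O(n^2)}$ scalar operations and linear algebra steps, in spaces of dimension at most $M(d+1)^m$. The thresholds are computed by repeated squaring. The products over a set are linearly independent by (P2), so their number is bounded by the same dimension. Finally, $\omega$ and $\Lambda$ are Gaussian moments of explicit polynomials of degree at most $2m$, which Wick's formula evaluates. All these costs are $(2d)^{\mathrm{poly}(m)}$. ∎

### B.6 Removing the seed (Theorem 4.1)

Generate all seeds from one uniform variable $\chi\in[0,1)$, so that $Z=\Psi(V,\chi)$. Fix $0<\nu\le1$. Given $v\in\mathbb R^d$, split the binary digits of the fractional part of $v_1/\nu$ into odd and even positions. Use the odd digits as a new fractional part, which defines a point $\tilde v$. Use the even digits to define $\chi$.

Up to null sets, $v\mapsto(\tilde v,\chi)$ is a Lebesgue measure preserving bijection from $\mathbb R^d$ to $\mathbb R^d\times[0,1)$. Its inverse $s_\nu(\tilde v,\chi)$ differs from $\tilde v$ only in the first coordinate, and by at most $\nu$. The cause $Z_\nu=\Psi(\tilde V,\chi)$ is a deterministic function of $V$. We keep $\omega$ and $\psi$ unchanged.

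For every integrable $G$ on $\mathbb R^d$, we have $G(s_\nu(\tilde v,\chi))\to G(\tilde v)$ in $L^1$ as $\nu\to0$. This is clear for continuous compactly supported $G$, and it extends by density because $s_\nu$ preserves measure.

Apply this to $G(v)=\varphi(v-i)P(Y=y\mid V=v)$, where $\varphi$ is the standard Gaussian density, and integrate over the prior. It follows that the density $p_\nu(z,y\mid i)$ of $(Z_\nu,Y)$ converges in $L^1$ to the density $p(z,y\mid i)$ of the seeded reduction. Along a subsequence it converges almost everywhere.

Moreover, $\varphi(s_\nu-i)\le e^{|\tilde v_1-i_1|}\varphi(\tilde v-i)$. Hence
$$p_\nu(z,y\mid i)\le w(z,i)\,p(z\mid i),\qquad w(z,i):=\mathbb E\big[e^{|U_1|}\mid Z=z,\,I=i\big]\ge1,$$
where the expectation refers to the seeded reduction.

The density $p(z\mid i)$ is uniformly bounded, because it is a convolution with a fixed Gaussian. Also $\psi\ge\lambda/M$. If $q$ denotes the high-level density, then for some constant $c$ that does not depend on $\nu$,
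$$p_\nu\log\frac{p_\nu}q\le w\,p(z\mid i)\Big(c+\log w+\tfrac12|z-\omega(i)|^2\Big).$$
The right side is integrable, since $w(Z,I)$ and $Z-\omega(I)$ have moments of all orders. By the reverse Fatou lemma, the loss of $Z_\nu$ has upper limit at most $\varepsilon/2$ along the subsequence. Some $\nu$ therefore gives $\mathcal L\le\varepsilon$. ∎

### B.7 Capacity (Proposition 4.7)

We may assume $\mathcal L<\infty$. Put $s=\mathbb E|Z-\omega(I)|^2$. The Donsker–Varadhan inequality gives $s/4\le\mathcal L_{\rm cause}+\frac k2\log2$, so $s$ is finite.

Let $Z_\rho$ be the projection of $Z$ onto the ball of radius $\rho$. It depends on $I$ only through $V$, so (F1) gives $\mathrm{Var}\,\mathbb E[Z_\rho\mid I]\le\frac\kappa{1+\kappa}\mathrm{Var}\,Z_\rho$. The projection is 1-Lipschitz, and thus
$$\mathrm{Var}\,Z_\rho\le(1+\kappa)\,\mathbb E\,\mathrm{Var}(Z_\rho\mid I)\le(1+\kappa)s.$$
Writing the variance with two independent copies and using Fatou's lemma gives $\mathrm{Var}\,Z\le(1+\kappa)s$. Therefore
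$$\begin{aligned}\mathsf I(Z;I)&\le\mathbb E\,\mathrm{KL}\big(P_{Z\mid I}\,\|\,\mathcal N(\mathbb EZ,(1+\kappa)\mathrm{Id})\big)\\&=\mathcal L_{\rm cause}+\frac k2\log(1+\kappa)-\frac s2+\frac{\mathrm{Var}\,Z}{2(1+\kappa)}\\&\le\mathcal L_{\rm cause}+\frac k2\log(1+\kappa).\end{aligned}$$
Finally, $\mathsf I(Y;I)\le\mathsf I(Z;I)+\mathsf I(Y;I\mid Z)$ and $\mathsf I(Y;I\mid Z)\le\mathcal L_{\rm mech}$. ∎

### B.8 Separation (Proposition 5.1)

Code $Y$ as $0$ or $1$. Here $\bar V=V/\sqrt2$, and $Y$ is the indicator of $Q>0$, where $Q=(|\bar V|^2-d)/\sqrt{2d}$. We have $\mathbb EQ=0$, $\mathbb EQ^2=1$ and $\mathbb EQ^4=3+12/d\le15$. Hölder's inequality gives
$$\mathbb E[YQ]=\tfrac12\,\mathbb E|Q|\ge\frac1{2\sqrt{15}}.$$

**Part 1.** Assume $k<d$. Let $P$ project onto a $(d-k)$-dimensional subspace of the kernel of the linear part of the affine map. Put
$$S=\frac{|PI|^2-(d-k)}{\sqrt{2(d-k)}},$$
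which has mean zero and variance one. Since $I$ given $V$ has law $\mathcal N(V/2,\mathrm{Id}/2)$,
$$\mathbb E[S\mid V]=\frac{|P\bar V|^2-(d-k)}{2\sqrt{2(d-k)}}.$$
By the rotation invariance of $Y$,
$$\mathbb E[YS]=\tfrac12\sqrt{1-k/d}\;\mathbb E[YQ]\ge\sqrt{\frac{1-k/d}{240}}.$$

If $\tau$ is affine, then $S$ is independent of $Z$. Hence $\mathbb E[YS]=\mathbb E\big[S\,(\mathbb E[Y\mid Z,I]-\psi(1\mid Z))\big]$. The Cauchy–Schwarz and Pinsker inequalities give $\mathcal L\ge2(\mathbb E[YS])^2\ge(1-k/d)/120$.

If $\omega$ is affine, then $S$ is independent of $\omega(I)$. The loss is at least the mean divergence between the marginals of $Y$. The same argument applies to $\mathbb E[Y\mid I]$ and the high-level probability that $Y=1$, which is a function of $\omega(I)$.

**Part 2.** Apply Lemma 4.5 to the single polynomial $Q$, with $B=\bar V$, $c_1=2$, $c_2=\sqrt{2/d}$ and $\sigma=d^{-1/8}$. The cause $Z=\Lambda^{-1/2}(Q+\sigma\zeta)$, with $\omega(I)=\mathbb E[Z\mid I]$, has $\mathcal L_{\rm cause}\le16/\sqrt d$.

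As $d\to\infty$, $Q$ converges in law to a standard Gaussian and $\sigma\to0$. So the sign of $Z$ predicts $Y$ with error probability tending to zero. Take $\psi$ to be the conditional law of $Y$ given $Z$. Then $\mathcal L_{\rm mech}=\mathsf I(Y;I\mid Z)$ is at most the conditional entropy of $Y$ given $Z$, which tends to zero by Fano's inequality. ∎
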